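\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbf Q}
\newcommand{\St}{\mathbf S}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\begin{document}

\title{On characterizations of sums of squared Bessel processes based on regression of the middle spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For records from the exponential distribution, and from the Weibull distribution with shape $1/2$, the regression of the middle one of three consecutive spacings on the outer values is one third of their sum. We find all processes on $(0,\infty)$ with this property that have continuous paths, have marginals determined by their moments, and satisfy $EX_t^2=o(t)$ at the origin. They are mixtures of weighted sums, possibly continuous, of independent squared Bessel processes with drift, plus a Gaussian term and a parabola. Neither a Markov property nor a form of the conditional variance is assumed. For stationary ergodic processes with continuous paths and a moment-determinate marginal, linearity of this regression forces the marginal into Thorin's class of extended generalized gamma convolutions, and the marginal determines the process up to the time scale. The non-constant Markov processes among these are the Ornstein--Uhlenbeck processes and the affine images of Cox--Ingersoll--Ross processes.

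\medskip
\noindent{\it AMS (2020) Subject Classification}. 62E10, 60G48, 60G10, 60E07, 62G30.
\end{abstract}

\section{Introduction and results}

Regression on a pair of record values is a familiar tool for characterizing distributions; see Bairamov et al.\ (2005), Yanev et al.\ (2008) and Yanev (2012). We begin with some notation. Let $R_1<R_2<\cdots$ be the upper record values from a continuous distribution with cumulative hazard function $H$. Then $R_n=H^{-1}(\Gamma_n)$, where $(\Gamma_n)$ is a random walk with standard exponential steps. Akhundov and Nevzorov (2008) show that
\begin{equation}\label{AN}
E[R_3-R_2\mid R_1,R_4]=\frac{R_4-R_1}{3}
\end{equation}
holds for the exponential distribution and, unexpectedly, for the Weibull distribution with shape $1/2$. Yanev and Ahsanullah (2009) pursue this for other spacings and other linear combinations of records. We ask where the second solution comes from, and what the relation characterizes when the record structure is not assumed.

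The first question has a short answer. For a process $X$ and $s<u$, let $\F_{s,u}$ be the $\sigma$-field generated by all $X_t$ with $t\le s$ or $t\ge u$. Consider the condition
\begin{equation}\label{reg}
E[X_{t+2h}-X_{t+h}\mid\F_{t,t+3h}]=\frac{X_{t+3h}-X_t}{3},\qquad t>0,\ h>0.
\end{equation}
Since records form a Markov chain, (\ref{AN}) is the case $t=h=1$. The condition says that
\[
\nabla_{t,h}=X_{t+3h}-3X_{t+2h}+3X_{t+h}-X_t
\]
has conditional mean zero. It holds for every integrable $X_t=q(S_t)$, where $S$ is a random walk or a L\'evy process in $\R^d$ and $q$ is a polynomial of degree at most two. Indeed, permuting the three increments of $S$ changes neither their joint law nor the values outside $(t,t+3h)$. The average of $\nabla_{t,h}$ over the permutations is a mixed third difference of $q$, which is zero.

Thus (\ref{AN}) holds whenever $H^{-1}(x)=ax+bx^2$. The exponential and Weibull solutions are the cases $b=0$ and $a=0$. (The cases $a,b>0$ should be added to the list given in Yanev and Ahsanullah (2009).) Our aim is a converse: for continuous paths, under the assumptions stated below, sums of squares account for all solutions.

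The closest earlier results concern the harnesses of Hammersley (1967). For these, $E[X_t\mid\F_{s,u}]$ is the linear interpolation of $X_s$ and $X_u$, as it is for exponential records. Williams proved that square integrable continuous harnesses are essentially Brownian motions with drift; see Williams (1973) and Mansuy and Yor (2005). Other processes have been characterized by adding a quadratic conditional variance to a linear regression of $X_t$; see Weso\l owski (1993), Bryc (2001) and Bryc et al.\ (2007). Every harness satisfies (\ref{reg}). However, (\ref{reg}) prescribes no conditional variance, and it does not even prescribe $E[X_t\mid\F_{s,u}]$, which may depend non-linearly on the whole outer path.

We now describe the solutions. For $\delta,c\ge0$, let $\tilde Z$ be the squared Bessel process of dimension $\delta$ started at $c$. Then $Z_t=t^2\tilde Z_{1/t}$ is a squared Bessel process with drift (Watanabe (1975)), and we say that it has parameters $(\delta,c)$. For $\delta=1$ it is $(B_t+\sqrt c\,t)^2$, where $B$ is a Brownian motion. For $c=0$ it is the usual squared Bessel process started at zero. The basic solutions are the finite sums
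\begin{equation}\label{sum}
X_t=a_0t+b_0t^2+\sum_j\lambda_jZ^j_t ,
\end{equation}
where $a_0,b_0,\lambda_j$ are real and the $Z^j$ are independent with parameters $(\delta_j,c_j)$.

To pass to continuous sums, let $\mathcal M$ be the set of finite positive measures on $\R$ with all moments finite, including the zero measure. For $a,b\in\R$ and $\alpha,\beta\in\mathcal M$ put
\begin{align}
\ell(z)&=\ii az-\int\frac{\frac12\log(1-2\ii\lambda z)+\ii\lambda z}{\lambda^2}\,\alpha(d\lambda),\label{ell}\\
g(z)&=\ii bz-\int\frac{2z^2}{1-2\ii\lambda z}\,\beta(d\lambda),\qquad z\in\R,\nonumber
\end{align}
where the first integrand equals $z^2$ at $\lambda=0$. Given $0<t_1<\dots<t_n$ and $\theta\in\R^n$, denote
\[
K=(\min(t_j,t_k))_{j,k},\quad A=K^{1/2}\operatorname{diag}(\theta)K^{1/2},\quad \mu=K^{-1/2}(t_1,\dots,t_n)^T .
\]
By Lemma 1 below, there is a law $\Q_{a,b,\alpha,\beta}$ on continuous paths with
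\begin{equation}\label{Q}
E\exp\Big(\ii\sum_j\theta_jX_{t_j}\Big)=\exp\{\tr\ell(A)+\mu^Tg(A)\mu\}.
\end{equation}
The sum (\ref{sum}) corresponds to $a=a_0+\sum\lambda_j\delta_j$ and $b=b_0+\sum\lambda_jc_j$, with $\alpha$ and $\beta$ giving masses $\lambda_j^2\delta_j$ and $\lambda_j^2c_j$ to $\lambda_j$. Unit atoms of $\alpha$ and $\beta$ at zero contribute independent copies of the Gaussian processes $\sqrt2B_{t^2}$ and $2tB_t$, respectively. The latter is the fluctuation limit of the Weibull records $\Gamma_n^2$. A mixture of these laws is obtained by choosing $(a,b,\alpha,\beta)$ at random. Our main result is the following.

\head{Theorem 1.}{\it Let $(X_t)_{t>0}$ be a real process with continuous paths. Suppose that

(i) each $X_t$ has finite moments of all orders, and they determine its distribution on $\R$;

(ii) $EX_t^2=o(t)$ as $t\to0$.

\noindent Then the law of $X$ is a mixture of the laws $\Q_{a,b,\alpha,\beta}$ if and only if (\ref{reg}) holds.}

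\medskip
Assumption (i) holds if each $X_t$ has a moment generating function near zero. Assumption (ii) is a boundary condition, and there are two alternatives to it. The second covers Brownian motion and squared Bessel processes with any starting point.

\head{Corollary 1.}{\it Let $X$ have continuous paths and satisfy (i).

(a) If $X\ge0$ and $X_t\to0$ in probability as $t\to0$, then the conclusion of Theorem 1 holds.

(b) If $EX_t^2=o(t^3)$ as $t\to\infty$, then the law of $(t^2X_{1/t})$ is a mixture of the laws $\Q_{a,b,\alpha,\beta}$ if and only if $X$ satisfies (\ref{reg}).}

\medskip
For a single squared Bessel process, moments up to order four can replace the assumptions of continuity and determinacy.

\head{Corollary 2.}{\it Let $(X_t)_{t>0}$ have finite moments of all orders and satisfy (\ref{reg}). Let $Z$ be a squared Bessel process of dimension $\delta>0$ started at zero. If $X$ and $Z$ have the same mixed moments of order at most four, then they have the same finite-dimensional distributions.}

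\medskip
Next we consider stationary processes $(Y_t)_{t\in\R}$. Here no boundary condition is needed, and the regression coefficients need not be specified. With $\F_{s,u}$ generated by $Y$, the condition is
\begin{equation}\label{lin}
E[Y_{2h}-Y_h\mid\F_{0,3h}]\ \mbox{ is an affine function of }(Y_0,Y_{3h})\mbox{ for every }h>0 .
\end{equation}
Let $\mathcal T$ be the set of characteristic functions $\phi=e^\ell$ with $\ell$ as in (\ref{ell}). They are those of the extended generalized gamma convolutions with all moments finite; see Thorin (1978) and Bondesson (1992), Chapter 7. If $X$ has law $\Q_{a,0,\alpha,0}$ and $\kappa>0$, then (\ref{Q}) shows that $Y_t=e^{-\kappa t}X_{e^{\kappa t}}$ satisfies
\begin{equation}\label{S}
E\exp\Big(\ii\sum_{j=1}^n\theta_jY_{t_j}\Big)=\phi(\rho_1)\cdots\phi(\rho_n),
\end{equation}
where $\rho_1,\dots,\rho_n$ are the eigenvalues of $(\theta_je^{-\kappa|t_j-t_k|/2})_{j,k}$. Denote this stationary law by $\St_{\kappa,\phi}$.

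\head{Theorem 2.}{\it Let $Y$ be strictly stationary with continuous paths, not almost surely constant in time. Suppose that $Y_0$ has finite moments of all orders and that they determine its distribution on $\R$. Then the law of $Y$ is a mixture of the laws $\St_{\kappa,\phi}$, $\phi\in\mathcal T$, with one fixed $\kappa>0$, if and only if (\ref{lin}) holds. In this case}
\begin{equation}\label{cosh}
E[Y_{2h}-Y_h\mid\F_{0,3h}]=\frac{Y_{3h}-Y_0}{1+2\cosh\kappa h}.
\end{equation}

This yields a characterization of Thorin's class by a linear regression.

\head{Corollary 3.}{\it A non-degenerate distribution determined by its moments is the marginal of a stationary ergodic process with continuous paths satisfying (\ref{lin}) if and only if it is an extended generalized gamma convolution. The law of any such process is $\St_{\kappa,\phi}$ for some $\kappa>0$, where $\phi$ is the characteristic function of the marginal.}

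\medskip
For example, an exponential marginal forces the process to be the squared norm of a planar Ornstein--Uhlenbeck process. Finally, we restore the Markov property, which records have. Exactly two families remain, one normal and one gamma.

\head{Theorem 3.}{\it Let $Y$ satisfy the assumptions of Theorem 2, and suppose that it is ergodic and Markov. Then (\ref{lin}) is necessary and sufficient for $Y$ to be, in law, either a Gaussian Ornstein--Uhlenbeck process or an affine image of a stationary Cox--Ingersoll--Ross process, that is,
\[
Y_t=a_0+\lambda e^{-\kappa t}Z_{e^{\kappa t}},\qquad\lambda\ne0,\ \kappa>0,
\]
with $Z$ a squared Bessel process of positive dimension started at zero.}

\medskip
Continuity cannot be omitted: the stationary symmetric two-state Markov chain satisfies (\ref{cosh}). Nor can (ii) simply be dropped from Theorem 1, as Brownian motion shows. We do not classify the solutions of (\ref{reg}) that meet none of our boundary conditions, such as $(1+t+B_t)^2$, and we do not know whether determinacy by moments is needed.

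Our method is to encode the mixed moments of $X$ in a non-commutative algebra, as is done for quadratic harnesses by Bryc et al.\ (2007). There the commutation relation comes from the conditional variance. Here it comes from the continuity of paths, and it produces the current algebra $\mathfrak{sl}_2\otimes\lambda\R[\lambda]$. The presentation of this algebra used in Lemma 4 is known from Garland and Lepowsky (1976); we include a direct proof. For the link between $\mathfrak{sl}_2$ currents and gamma laws, see Accardi et al.\ (2002). For a time-homogeneous diffusion with generator $\mathcal L$, (\ref{reg}) is formally $(\operatorname{ad}\mathcal L)^3x=0$, a case of the ad-condition of Duistermaat and Gr\"unbaum (1986), in whose work Bessel operators also appear.

The remaining three sections contain the proofs.

\section{Proof of Theorem 1}

The proof rests on six lemmas. Call $X$ {\it admissible} if it has continuous paths and finite moments of all orders, and satisfies (\ref{reg}). Put $\alpha_1=a$, $\beta_1=b$, and
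\[
\alpha_k=\int\lambda^{k-2}\alpha(d\lambda),\qquad\beta_k=\int\lambda^{k-2}\beta(d\lambda),\qquad k\ge2 .
\]

\head{Lemma 1.}{\it Formula (\ref{Q}) defines the law of an admissible process. For each $\mathbf t=(t_1,\dots,t_n)$ there is a polynomial $P^*_{\mathbf t}$, not depending on $(a,b,\alpha,\beta)$, such that under this law
\[
EX_{t_1}\cdots X_{t_n}=P^*_{\mathbf t}(\alpha_1,\dots,\alpha_n;\beta_1,\dots,\beta_n).
\]
In particular,}
\begin{equation}\label{second}
EX_t^2=(at+bt^2)^2+2\alpha_2t^2+4\beta_2t^3 .
\end{equation}

\head{Proof.}Let $Z$ have parameters $(\delta,c)$. If $\delta=1$, then $\sum\theta_jZ_{t_j}$ is distributed as $(\zeta+\sqrt c\,\mu)^TA(\zeta+\sqrt c\,\mu)$, with $\zeta$ standard normal in $\R^n$. Hence
\begin{equation}\label{besq}
\log E\exp\Big(\ii\sum\theta_jZ_{t_j}\Big)=-\frac\delta2\tr\log(I-2\ii A)+c\,\mu^T\ii A(I-2\ii A)^{-1}\mu .
\end{equation}
By the additivity theorem of Shiga and Watanabe (1973), the logarithm of the joint Laplace transform of $Z$ is linear in $(\delta,c)$; see Revuz and Yor (1999), Section XI.1. So (\ref{besq}) holds for all $\delta,c\ge0$, and (\ref{Q}) follows for the sums (\ref{sum}).

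For an integrable process, (\ref{reg}) is equivalent to
\begin{equation}\label{four}
E[\nabla_{t,h}\,e^{\ii\Lambda}]=0
\end{equation}
for all $t,h>0$ and all finite linear forms $\Lambda$ in the values outside $(t,t+3h)$. If the characteristic functions do not vanish, (\ref{four}) says that a directional derivative of their logarithm is zero. This condition is linear in the logarithm. By Section 1, applied to $S_t=(B_t,t)$, it holds for $Z$ when $\delta=1$ and $c$ is arbitrary. It therefore holds for all $(\delta,c)$, and for all sums (\ref{sum}).

Now approximate $\alpha$ and $\beta$ weakly by finitely supported measures on $\R\setminus\{0\}$, keeping $a$ and $b$ fixed. The integrands defining $\ell(z)$ and $g(z)$ are bounded and continuous in $\lambda$. Hence the finite-dimensional distributions converge to those given by (\ref{Q}). The second moments stay bounded, so (\ref{four}) passes to the limit.

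Differentiating under the integral sign, we find that $\sum\theta_jX_{t_j}$ has all moments and that its $k$th cumulant is
\[
2^{k-1}(k-1)!\,\{\alpha_k\tr A^k+k\beta_k\,\mu^TA^k\mu\}.
\]
This gives $P^*_{\mathbf t}$ and (\ref{second}). For the increment $X_t-X_s$, $s<t$, we have $\tr A^2=t^2-s^2$ and $|\mu|^2=t$. Thus $E(X_t-X_s)^4=O((t-s)^2)$ on bounded intervals, and Kolmogorov's criterion gives a continuous version. The lemma is proved.

\medskip
Let $\A$ be the free associative real algebra with unit on three generators $e_1,d_1,f_1$, and put
\[
x(t)=e_1+td_1+t^2f_1 .
\]
We write $[v,w]=vw-wv$, and a dot denotes differentiation in $t$.

\head{Lemma 2.}{\it Let $X$ be admissible. There is a linear functional $\omega$ on $\A$ such that $\omega(1)=1$ and
\begin{equation}\label{omega}
EX_{t_1}\cdots X_{t_n}=\omega(x(t_1)\cdots x(t_n)),\qquad0<t_1\le\dots\le t_n .
\end{equation}
Moreover, for every $\xi\in L^2(\F_{s,u})$, the function $t\mapsto E\xi X_t$ is a polynomial of degree at most two on $[s,u]$.}

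\head{Proof.}By (\ref{reg}), $E\xi X_t$ has vanishing third differences on each grid dividing $[s,u]$ into $2N$ equal parts. These grids share three points. So $E\xi X_t$ agrees with one polynomial of degree at most two on all of them.

Fix $T$ and consider rational times $t_1\le\dots\le t_n\le T$. Choose $n$ triples of rational nodes to the right of $T$, each triple lying to the left of the next. By the preceding paragraph, we may interpolate $EX_{t_1}\cdots X_{t_n}$ in $t_n$ at the last triple, then in $t_{n-1}$ at the previous triple, and so on. This expresses the mixed moment as a polynomial of degree at most two in each $t_j$. The polynomials obtained for different $T$ agree at the rational points of an open set, so they coincide. Their coefficients define $\omega$ on the words of length $n$, and (\ref{omega}) holds at rational times.

In particular, $X_t$ is bounded in each $L^p$ on bounded sets of rationals. Path continuity and uniform integrability extend (\ref{omega}) to all times. It follows that $X$ is continuous in $L^2$, which gives the last assertion and proves the lemma.

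\medskip
Conversely, the last assertion of Lemma 2 clearly implies (\ref{reg}).

Given a polynomial expression $\xi$ in the values of $X$, arrange each monomial in increasing order of time and replace $X_t$ by $x(t)$. Denote the result by $\hat\xi$. If $\xi_1,\dots,\xi_n$ involve times from successive intervals with disjoint interiors, then
\[
E\xi_1\cdots\xi_n=\omega(\hat\xi_1\cdots\hat\xi_n).
\]
The elements $\hat\xi$ with times in any given open interval span $\A$, because a polynomial that vanishes on an open set is zero.

We shall need a formula for powers of increments. For a polynomial $y(t)$ with coefficients in an algebra, define $T_n=T_n(t,h)$ by the formal series
\[
e^{-\sigma y(t)}e^{\sigma y(t+h)}=\sum_{n\ge0}\frac{\sigma^n}{n!}T_n .
\]
When $y=x$, we have $T_n=\hat\xi$ for $\xi=(X_{t+h}-X_t)^n$. Put $\Delta=y(t+h)-y(t)$ and $Lv=[v,y(t)]$. Differentiation in $\sigma$ multiplies the series on the left by $e^{\sigma L}\Delta$. Therefore
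\begin{equation}\label{rec}
T_{n+1}=\sum_{j=0}^n\binom nj(L^j\Delta)\,T_{n-j},\qquad T_0=1 .
\end{equation}
Consequently,
\begin{equation}\label{first}
T_n=h\,L^{n-1}\dot y(t)+O(h^2),\qquad n\ge1 .
\end{equation}
All these expressions are polynomials in $(t,h)$, so the estimates are uniform for bounded $t$.

\head{Lemma 3.}{\it If $X$ is admissible, then $\omega(v\,[[\dot x(t),x(t)],x(t)]\,w)=0$ for all $v,w\in\A$ and all $t$.}

\head{Proof.}It suffices to take $v=\hat\xi$ and $w=\hat\eta$, where $\xi$ involves times less than $1$ and $\eta$ involves times greater than $2$. Divide an interval $[s,u]\subset[1,2]$ into $N$ equal parts. Let $\Delta_1,\dots,\Delta_N$ be the increments of $X$ over these parts, and put $\Sigma_p=\sum_j\Delta_j^p$. By (\ref{first}),
\[
E\Delta_j^2=O(N^{-1}),\qquad E\Delta_j^6=O(N^{-1}),\qquad E\Delta_j^3\Delta_k^3=O(N^{-2})\quad(j\ne k).
\]
Hence $E\Sigma_2$ and $E\Sigma_3^2$ are bounded in $N$. Since $|\Sigma_3|\le\Sigma_2\max_j|\Delta_j|$ and the paths are continuous, $\Sigma_3\to0$ in probability, and thus weakly in $L^2$. Using (\ref{first}) again, we obtain
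\[
0=\lim_{N\to\infty}E\,\xi\Sigma_3\eta=\int_s^u\omega(v\,[[\dot x(t),x(t)],x(t)]\,w)\,dt .
\]
The integrand is a polynomial in $t$, and $[s,u]\subset[1,2]$ is arbitrary. This proves the lemma.

\medskip
Let $\U$ be the quotient of $\A$ by the two-sided ideal generated by the coefficients of $[[\dot x(t),x(t)],x(t)]$. This algebra does not depend on $X$. By Lemma 3, $\omega$ is a functional on $\U$. In $\U$ define
\[
y_1(t)=x(t),\qquad y_{k+1}(t)=\tfrac14[\dot y_k(t),y_1(t)].
\]
For a polynomial $y(t)=e+td+t^2f$, denote its polar form by $y(r,t)=e+\frac{r+t}2d+rtf$. It is the unique symmetric function, affine in each variable, with $y(t,t)=y(t)$.

\head{Lemma 4.}{\it Each $y_k$ has degree at most two, say $y_k(t)=e_k+td_k+t^2f_k$, and
\begin{equation}\label{cur}
[y_j(r),y_k(t)]=4(r-t)\,y_{j+k}(r,t).
\end{equation}
In particular, $[y_j(t),y_k(t)]=0$ and $[\dot y_j(t),y_k(t)]=4y_{j+k}(t)$. Each of the families $(e_k)$, $(d_k)$, $(f_k)$ is commutative, and}
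\begin{equation}\label{sl2}
[d_j,e_k]=4e_{j+k},\qquad[f_j,e_k]=2d_{j+k},\qquad[f_j,d_k]=4f_{j+k}.
\end{equation}

\head{Proof.}We show by induction on $n$ that $y_n$ has degree at most two and that (\ref{cur}) holds for $j+k=n$. For $n=2$, the commutator $[x(r),x(t)]$ is antisymmetric and has degree at most two in each variable. So it is $r-t$ times a polar form, whose diagonal is $[\dot x,x]=4y_2$.

Let $n\ge3$. For $1\le k\le n-1$ put
\[
G_k(r,s;t)=[y_{n-k}(r,s),y_k(t)],\qquad C_k(t)=G_k(t,t;t).
\]
For positive $i,j,k$ with $i+j+k=n$, the Jacobi identity for $y_i(r),y_j(s),y_k(t)$ and the induction hypothesis give
\begin{equation}\label{jac}
(r-s)G_k(r,s;t)+(s-t)G_i(s,t;r)+(t-r)G_j(t,r;s)=0 .
\end{equation}
Setting $s=t$ and $j=1$, we get
\begin{equation}\label{same}
G_k(r,t;t)=G_1(r,t;t),\qquad1\le k\le n-2 .
\end{equation}
Thus $C_1=\dots=C_{n-2}$. Also $C_{n-k}=-C_k$. If $n\ge4$, then $C_2=C_{n-2}=-C_2$. If $n=3$, then $C_1=0$ by the defining relation of $\U$. In either case all $C_k$ vanish.

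It follows that $[y_{n-k}(r),y_k(t)]$ is divisible by $r-t$, with a quotient that is affine in each variable. Splitting the quotient into its symmetric and antisymmetric parts, we write
\[
[y_{n-k}(r),y_k(t)]=(r-t)U_k(r,t)+(r-t)^2V_k ,
\]
where $U_k$ is a polar form and $V_k\in\U$. Antisymmetry of the bracket gives $U_{n-k}=U_k$ and $V_{n-k}=-V_k$. Moreover $U_1(t,t)=[\dot y_{n-1}(t),y_1(t)]=4y_n(t)$. So $y_n$ has degree at most two and $U_1(r,t)=4y_n(r,t)$.

Polarizing in $r$, we have
\[
G_k(r,s;t)=\tfrac12\{(r-t)U_k(s,t)+(s-t)U_k(r,t)\}+(r-t)(s-t)V_k .
\]
Now (\ref{same}) and $U_{n-1}=U_1$ show that $U_k=U_1$ for all $k$. When we substitute into (\ref{jac}), the terms with $U_1$ cancel, and there remains
\[
(r-s)(r-t)(s-t)(V_i+V_j+V_k)=0 .
\]
Hence $V_{i+j}=V_i+V_j$ for $i+j\le n-1$, that is, $V_k=kV_1$. Since $V_{n-1}=-V_1$, all $V_k$ are zero. This proves (\ref{cur}). The other assertions follow by comparing coefficients.

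\medskip
Next we realize $y_k(t)$ as a random variable. We shall use an elementary observation twice. Suppose that $(\xi_n)$ is bounded in each $L^p$, $p<\infty$, and that $E\xi_m\xi_n\to\gamma$ as $m,n\to\infty$ with $m\ne n$. Then the means $\bar\xi_N=N^{-1}\sum_{n\le N}\xi_n$ satisfy $E\bar\xi_M\bar\xi_N\to\gamma$ as $M,N\to\infty$. So they converge in $L^2$, hence in each $L^p$, and the limit has second moment $\gamma$. We call it the {\it Ces\`aro limit} of $(\xi_n)$.

\head{Lemma 5.}{\it Let $X$ be admissible. There are processes $X^{(k)}$, $k\ge1$, continuous in each $L^p$, such that $X^{(1)}=X$ and
\begin{equation}\label{joint}
EX^{(k_1)}_{t_1}\cdots X^{(k_n)}_{t_n}=\omega(y_{k_1}(t_1)\cdots y_{k_n}(t_n)),\qquad0<t_1\le\dots\le t_n .
\end{equation}
If $\Delta_n$ denotes the increment over $[t+2^{-n},t+2^{1-n}]$, then $X^{(i+j)}_t$ is the Ces\`aro limit of
\begin{equation}\label{xi}
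\xi_n=2^{n-2}\,\Delta_nX^{(i)}\,\Delta_nX^{(j)} .
\end{equation}
For each $t$, the matrix $(X_t^{(i+j)})_{i,j\ge1}$ is almost surely positive semi-definite.}

\head{Proof.}Suppose that $X^{(1)},\dots,X^{(k)}$ have been constructed and satisfy (\ref{joint}). Extend the notation $\hat\xi$ by replacing $X^{(i)}_t$ with $y_i(t)$. Take $y=y_i$, $i\le k$, in (\ref{rec}). By Lemma 4,
\[
L\Delta=4hy_{2i}(t)+2h^2\dot y_{2i}(t),\qquad L^2\Delta=8h^2y_{3i}(t),\qquad L^3\Delta=0 .
\]
Induction in (\ref{rec}) gives $T_n=O(h^{n/2})$. Thus $E(X^{(i)}_{t+h}-X^{(i)}_t)^{2p}=O(h^p)$ for every positive integer $p$. For $i,j\le k$, the variables (\ref{xi}) are therefore bounded in each $L^p$, uniformly for bounded $t$.

The product of the increments of $X^{(i)}$ and $X^{(j)}$ over $[s,s+h]$ corresponds to
\[
y_i(s+h)y_j(s+h)-y_i(s)y_j(s+h)-y_j(s)y_i(s+h)+y_i(s)y_j(s).
\]
By Lemma 4 this equals $h[\dot y_i(s),y_j(s)]+O(h^2)=4hy_{i+j}(s)+O(h^2)$. Hence
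\begin{equation}\label{hat}
\hat\xi_n=y_{i+j}(t)+O(2^{-n}).
\end{equation}
The intervals for different $n$ have disjoint interiors. So $E\xi_m\xi_n\to\omega(y_{i+j}(t)^2)$ as $m,n\to\infty$ with $m\neq n$.

Define $X_t^{(k+1)}$ as the Ces\`aro limit for $(i,j)=(k,1)$. It is locally bounded in each $L^p$, and its second moment is $\omega(y_{k+1}(t)^2)$. To prove (\ref{joint}) with indices up to $k+1$, first let the times be distinct. Replace each factor $X^{(k+1)}_{t_l}$ by the corresponding mean $\bar\xi_N$. For large $n$, the $n$th interval attached to $t_l$ lies to the left of $t_{l+1}$. So (\ref{hat}) gives (\ref{joint}) as $N\to\infty$.

Together with the value of the second moment, this shows that $X^{(k+1)}$ is continuous in $L^2$, hence in each $L^p$. By continuity, (\ref{joint}) also holds when times coincide. This completes the induction.

For arbitrary $i,j$, formulas (\ref{joint}) and (\ref{hat}) give $EX_t^{(i+j)}\xi_n\to\omega(y_{i+j}(t)^2)$. Therefore $E(\bar\xi_N-X_t^{(i+j)})^2\to0$. Finally, each finite section of $(X_t^{(i+j)})$ is a limit of averages of positive semi-definite matrices. The lemma is proved.

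\head{Lemma 6.}{\it Let $X$ be admissible and satisfy (ii). Then
\begin{equation}\label{kill}
\omega(e_kw)=0,\qquad k\ge1,\ w\in\U .
\end{equation}
With $s_n=1/n!$, the Ces\`aro limit $D_k$ of $X^{(k)}_{s_n}/s_n$ and the limit $F_k$ of $X^{(k)}_t/t^2$ as $t\to\infty$ exist in each $L^p$. They satisfy
\begin{equation}\label{DF}
ED_{k_1}\cdots D_{k_n}F_{l_1}\cdots F_{l_m}=\omega(d_{k_1}\cdots d_{k_n}f_{l_1}\cdots f_{l_m}).
\end{equation}
The matrices $(D_{i+j})_{i,j\ge1}$ and $(F_{i+j})_{i,j\ge1}$ are almost surely positive semi-definite.}

\head{Proof.}If $X_t^{(k)}\to0$ in $L^2$ as $t\to0$, then (\ref{kill}) holds for this $k$, because $\omega(e_k\hat\eta)=\lim_{t\to0}EX^{(k)}_t\eta$. By (ii), this applies to $k=1$. Consequently $EX_t^2=t\,\omega(d_1e_1)+O(t^2)$, and (ii) gives
\[
4\omega(e_2)=\omega([d_1,e_1])=\omega(d_1e_1)=0 .
\]
Thus $EX_t^{(2)}\to0$. By the last assertion of Lemma 5,
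\[
E|X_t^{(k+1)}|\le\big(EX_t^{(2)}\,EX_t^{(2k)}\big)^{1/2}\to0,\qquad k\ge1 .
\]
All moments stay bounded as $t\to0$, being polynomials in $t$. So the convergence holds in $L^2$, and (\ref{kill}) follows.

Give the letters $e_k,d_k,f_k$ the weights $-1,0,1$ and the degree $k$. Call a word {\it ordered} if its $e$'s precede its $d$'s and $f$'s, and its $d$'s precede its $f$'s. By (\ref{sl2}), every word is a linear combination of ordered words of the same total weight and degree. An ordered word of negative weight begins with some $e_k$. Hence $\omega(vw)=0$ whenever $v$ is a word of negative weight.

Let $t_1\le\dots\le t_n\le1$, and let $\eta=X_t^{(l_1)}\cdots X_t^{(l_m)}$ with $t\ge1$ fixed and $m\ge0$. Expanding (\ref{joint}), we obtain
\begin{equation}\label{weights}
E\Big[\eta\prod_{j=1}^n\frac{X^{(k_j)}_{t_j}}{t_j}\Big]=\sum t_n^{\nu_n}\prod_{j<n}\Big(\frac{t_j}{t_{j+1}}\Big)^{\nu_j}\omega(v_1\cdots v_n\hat\eta).
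\end{equation}
Here the sum is over $v_j\in\{e_{k_j},d_{k_j},f_{k_j}\}$, and $\nu_j$ is the weight of $v_1\cdots v_j$. Only terms with all $\nu_j\ge0$ can be non-zero. So (\ref{weights}) is bounded, and it tends to $\omega(d_{k_1}\cdots d_{k_n}\hat\eta)$ when $t_n$ and all the ratios $t_j/t_{j+1}$ tend to zero.

Taking $\eta=1$, we see that the Ces\`aro limits $D_k$ exist. In a product of $n$ Ces\`aro means, all but a vanishing proportion of the terms have large and distinct indices. Since the $d_k$ commute, the order of these indices does not affect the limit. Therefore
\[
ED_{k_1}\cdots D_{k_n}\eta=\omega(d_{k_1}\cdots d_{k_n}\hat\eta).
\]
By (\ref{joint}), $X_t^{(k)}/t^2$ is bounded in each $L^p$ for $t\ge1$, and $EX_s^{(k)}X_t^{(k)}/(st)^2\to\omega(f_k^2)$ as $s,t\to\infty$. So $F_k$ exists. Dividing the last display by $t^{2m}$ and letting $t\to\infty$ gives (\ref{DF}). Positive semi-definiteness passes to the limits, and the lemma is proved.

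\medskip
We record what these variables are for a sum (\ref{sum}) in which each summand has $\delta_j=1$ or $c_j=0$. Namely,
\begin{equation}\label{example}
X^{(k)}_t=\sum_j\lambda_j^kZ_t^j\quad(k\ge2),\qquad D_k=\alpha_k,\quad F_k=\beta_k\quad(k\ge1).
\end{equation}
Indeed, $Z^j$ is an It\^o process with martingale part $2\int\sqrt{Z^j}\,dW^j$, where the $W^j$ are independent Brownian motions, and its drift is locally bounded in each $L^p$. Hence $\Delta_nZ^j=2\sqrt{Z^j_t}\,\Delta_nW^j+o(2^{-n/2})$ in $L^4$. The first formula follows by induction from (\ref{xi}) and the law of large numbers. The other two follow from $EZ_t=\delta t+ct^2$ and $\operatorname{Cov}(Z_s,Z_t)=2\delta s^2+4cs^2t$ for $s\le t$.

\head{Proof of Theorem 1. Sufficiency.}Assume (\ref{reg}), so that $X$ is admissible. Fix $0<t_1\le\dots\le t_n$. Using (\ref{sl2}), write $x(t_1)\cdots x(t_n)$ as a linear combination of ordered words of degree $n$. The words containing no $e_k$ form a polynomial $P_{\mathbf t}(d_1,\dots,d_n;f_1,\dots,f_n)$. This computation takes place in $\U$, so the same $P_{\mathbf t}$ serves for every process. By Lemma 6, every admissible process satisfying (ii) has
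\begin{equation}\label{moments}
EX_{t_1}\cdots X_{t_n}=EP_{\mathbf t}(D_1,\dots,D_n;F_1,\dots,F_n).
\end{equation}

To identify $P_{\mathbf t}$, apply (\ref{moments}) to $\sum_{j=1}^n\lambda_j(B^j_t+\sqrt{c_j}\,t)^2$, with independent Brownian motions $B^j$. By (\ref{example}) and Lemma 1, $P_{\mathbf t}$ and $P^*_{\mathbf t}$ agree at all points
\[
\alpha_k=\sum_j\lambda_j^k,\qquad\beta_k=\sum_jc_j\lambda_j^k,\qquad1\le k\le n .
\]
The Jacobian matrix of this map of $(\lambda_j,c_j)_{j\le n}$ is block triangular, with diagonal blocks $(k\lambda_j^{k-1})$ and $(\lambda_j^k)$. It is invertible when the $\lambda_j$ are distinct and non-zero. The points therefore fill a set with non-empty interior, and $P_{\mathbf t}=P^*_{\mathbf t}$.

We return to the given process. By Lemma 6 and Hamburger's theorem, almost surely there are $\alpha,\beta\in\mathcal M$ with $\alpha_k=D_k$ and $\beta_k=F_k$ for all $k\ge2$. The moment map is Borel on the standard Borel space $\mathcal M$. So it has a universally measurable right inverse on its range (Kechris (1995), Theorem 18.1), and we may take $\alpha,\beta$ to be random measures. Put $a=D_1$ and $b=F_1$, and let $X'$ have the resulting mixture of the laws $\Q_{a,b,\alpha,\beta}$.

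By Lemma 1, (\ref{moments}) and Tonelli's theorem, all even moments of $X'_t$ are finite. Fubini's theorem then shows that $X'$ and $X$ have the same mixed moments. A distribution on $\R^n$ is determined by its moments if each of its coordinate marginals is (Petersen (1982)). By (i), $X$ and $X'$ have the same law. The sufficiency is proved.

\head{Necessity.}By Lemma 1, (\ref{four}) holds under each $\Q_{a,b,\alpha,\beta}$. Since $X$ is integrable, it also holds under the mixture. This proves the theorem.

\head{Proof of Corollary 1.}(a) The necessity above did not use (ii). So it is enough to derive (ii) from (\ref{reg}). By Lemma 2, the moments of $X_t$ are bounded near zero. Hence $X_t\to0$ in $L^2$, and $\omega(e_1w)=0$ for all $w$. Thus $EX_t=O(t)$ and, by Lemma 3,
\[
EX_t^3=t\,\omega(d_1e_1^2)+O(t^2)=t\,\omega([[d_1,e_1],e_1])+O(t^2)=O(t^2).
\]
Since $X\ge0$, we get $(EX_t^2)^2\le EX_t\,EX_t^3=O(t^3)$, which implies (ii).

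(b) The map $q(t)\mapsto t^2q(1/t)$ preserves the polynomials of degree at most two. By Lemma 2 and the remark after it, $X$ satisfies (\ref{reg}) if and only if $(t^2X_{1/t})$ does. The latter process satisfies (i) and (ii), so Theorem 1 applies.

\head{Proof of Corollary 2.}By Kolmogorov's criterion, $X$ has a continuous version. This version is admissible and satisfies (ii). The quantities
\[
E(X_t^{(2)}-X_t)^2,\qquad E(D_1-\delta)^2,\qquad EF_1^2
\]
are values of $\omega$ at elements of degree at most four. They are therefore the same as for $Z$, and so they vanish by (\ref{example}). Now (\ref{xi}) gives $X^{(k)}=X$ for all $k$. Hence $D_k=\delta$ and $F_k=0$ for all $k$. By (\ref{moments}), all mixed moments of $X$ and $Z$ agree. Gamma distributions are determined by their moments, and Petersen's theorem completes the proof.

\section{Proof of Theorem 2}

We need one more lemma, which identifies the regression coefficient.

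\head{Lemma 7.}{\it Let $\psi$ be continuous and non-constant on an interval $J$. Suppose that for some function $p$,
\begin{equation}\label{fe}
\psi(t+2h)-\psi(t+h)=p(h)\{\psi(t+3h)-\psi(t)\}
\end{equation}
whenever $h>0$ and $t,t+3h\in J$. Then $\gamma=\lim_{h\to0}(3-9p(h))/h^2$ exists and is finite, and $\psi$ is a solution of $\psi'''=\gamma\psi'$.}

\head{Proof.}The convolution $\psi_\varepsilon$ of $\psi$ with a smooth approximate identity satisfies (\ref{fe}) on a slightly smaller interval. Expanding about a fixed midpoint $t+3h/2$, we obtain
\[
h\psi_\varepsilon'+\frac{h^3}{24}\psi_\varepsilon'''+O(h^5)=p(h)\Big\{3h\psi_\varepsilon'+\frac{27h^3}{24}\psi_\varepsilon'''+O(h^5)\Big\}.
\]
For some $\varepsilon$ there is a point at which $\psi'_\varepsilon\ne0$. Using this point, we find $p(h)=\frac13-\frac{\gamma}9h^2+O(h^4)$ for some real $\gamma$. Substituting this back gives $\psi_\varepsilon'''=\gamma\psi_\varepsilon'$ at every point and for every $\varepsilon$. The solutions of this equation form a finite-dimensional space, so the locally uniform limit $\psi$ is also a solution. The lemma is proved.

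\head{Proof of Theorem 2. Sufficiency.}Assume (\ref{lin}). The conditional expectation is then the orthogonal projection of $Y_{2h}-Y_h$ onto the span of $1$, $Y_0+Y_{3h}$ and $Y_{3h}-Y_0$. By stationarity, both $Y_{2h}-Y_h$ and $Y_{3h}-Y_0$ are orthogonal to $1$ and to $Y_0+Y_{3h}$. Hence there is a function $p$ such that
\begin{equation}\label{ph}
E[Y_{t+2h}-Y_{t+h}\mid\F_{t,t+3h}]=p(h)(Y_{t+3h}-Y_t),\qquad t\in\R,\ h>0 .
\end{equation}

Stationarity and path continuity make $Y$ continuous in $L^2$. The function $r(t)=EY_0Y_t$ is thus continuous and bounded. It is non-constant, because $E(Y_t-Y_0)^2=2\{r(0)-r(t)\}$. By (\ref{ph}), it satisfies (\ref{fe}) on $[0,\infty)$. So $r'''=\gamma r'$ there, by Lemma 7.

If $\gamma=0$, then $r$ is a bounded polynomial, hence constant. If $\gamma<0$, then $r$ is a constant plus a non-zero sinusoid. Taking $3h$ to be its least period, we see from (\ref{fe}) that $h$ is also a period. Both cases are impossible, so $\gamma=\kappa^2$ with $\kappa>0$.

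For $\xi\in L^2(\F_{s,u})$, the function $E\xi Y_t$ satisfies (\ref{fe}) on $[s,u]$ with the same $p$. By Lemma 7, it is a linear combination of $1$, $e^{\kappa t}$ and $e^{-\kappa t}$. Put
\[
X_t=t\,Y_{(\log t)/\kappa},\qquad t>0 .
\]
Then $E\xi X_t$ is a polynomial of degree at most two on $[e^{\kappa s},e^{\kappa u}]$, so $X$ satisfies (\ref{reg}). It also satisfies (i) and (ii), since $X_t/t$ is distributed as $Y_0$. By Theorem 1, its law is a mixture of the laws $\Q_{a,b,\alpha,\beta}$. By (\ref{second}),
\[
EY_0^2=E\{(a+bt)^2+2\alpha_2+4\beta_2t\},\qquad t>0 .
\]
Letting $t\to\infty$ and using Fatou's lemma, we get $b=0$ and $\beta=0$ almost surely. The sufficiency is proved.

\head{Necessity.}If the law of $Y$ is such a mixture, then the process $X$ defined above is admissible, by the necessity part of Theorem 1. By Lemma 2, for $\xi\in L^2(\F_{s,u})$ the function $E\xi Y_t$ is a linear combination of $1$ and $e^{\pm\kappa t}$ on $[s,u]$. Each of these three functions satisfies (\ref{fe}) with $p(h)=1/(1+2\cosh\kappa h)$. This gives (\ref{cosh}) and proves the theorem.

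\head{Proof of Corollary 3.}When two groups of times are moved apart, the matrix in (\ref{S}) tends to a block diagonal matrix, and the characteristic function factorizes in the limit. So each $\St_{\kappa,\phi}$ is mixing, hence ergodic. On the other hand, an ergodic law is not a non-trivial mixture of stationary laws. Also, an ergodic process with a non-degenerate marginal is not constant in time. The corollary now follows from Theorem 2.

\section{Proof of Theorem 3}

{\bf Sufficiency.} Assume (\ref{lin}). By Corollary 3, for some $\kappa>0$ the process $X_t=tY_{(\log t)/\kappa}$ has a law $\Q_{a,0,\alpha,0}$ with $\alpha\ne0$. It is a Markov process. We shall show that $\alpha$ is concentrated at one point.

By (\ref{xi}), $X_1^{(2)}$ is measurable with respect to $(X_t)_{t\ge1}$. For $s<1$, the variable $X_s^{(2)}$ is measurable with respect to $(X_t)_{t\le1}$, because finitely many terms do not affect a Ces\`aro limit. By continuity in $L^2$, the same is true of $X_1^{(2)}$. The Markov property then gives
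\[
X_1^{(2)}=E[X_1^{(2)}\mid X_t,\ t\le1]=E[X_1^{(2)}\mid X_1].
\]
So the law of $(X_1,X_1^{(2)})$ is carried by the graph of a Borel function, which has planar measure zero.

Choose finitely supported measures $\alpha^N$ on $\R\setminus\{0\}$ that converge to $\alpha$ weakly and with all moments. Let $X^N$ be the sum (\ref{sum}) with law $\Q_{a,0,\alpha^N,0}$, and let $\omega_N$ be its functional. By Lemma 1, $\omega_N\to\omega$ pointwise on $\U$, and $X^N\to X$ in finite-dimensional distributions. Put $W^N=\sum_j\lambda_j^2Z_1^j$. By (\ref{example}), this is the variable $X_1^{(2)}$ for the process $X^N$.

Let $\bar\xi_M(X)$ be the $M$th mean of (\ref{xi}) for $i=j=1$ and $t=1$. It is a polynomial in finitely many values of $X$. By (\ref{joint}), $E(\bar\xi_M(X^N)-W^N)^2$ is the value of $\omega_N$ at an element that does not depend on $N$. Therefore
\[
\lim_{M\to\infty}\lim_{N\to\infty}E(\bar\xi_M(X^N)-W^N)^2=\lim_{M\to\infty}E(\bar\xi_M(X)-X_1^{(2)})^2=0 .
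\]
It follows that $(X^N_1,W^N)$ converges in law to $(X_1,X_1^{(2)})$. The moments converge too, by (\ref{joint}).

Up to a constant vector, $(X_1^N,W^N)$ equals $\sum_j(\lambda_j,\lambda_j^2)Z_1^j$, where the $Z_1^j$ are independent gamma variables. It is thus self-decomposable, and so is its weak limit. Moreover,
\[
\operatorname{Var}(\theta_1X_1+\theta_2X_1^{(2)})=2\int(\theta_1+\theta_2\lambda)^2\,\alpha(d\lambda).
\]
If $\alpha$ were not concentrated at one point, this would be positive for all $(\theta_1,\theta_2)\ne0$. But a self-decomposable law on $\R^2$ that is not concentrated on a line is absolutely continuous (Sato (1999), Theorem 27.13). It could not be carried by a graph.

Hence $\alpha$ is concentrated at a single point $\lambda$. If $\lambda=0$, then $X_t=at+\sqrt{2\alpha_2}\,B_{t^2}$ in law, and $Y$ is an Ornstein--Uhlenbeck process. If $\lambda\ne0$, then $X_t=a_0t+\lambda Z_t$ in law, where $Z$ has parameters $(\alpha_2/\lambda^2,0)$. The sufficiency is proved.

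\head{Necessity.}Both types of process have a law $\St_{\kappa,\phi}$ with $\alpha$ concentrated at one point. They satisfy (\ref{lin}) by Theorem 2. This completes the proof.

\end{document}
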